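\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\bmu}{\bar\mu}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{On the Worst-Case Rate of Convergence for Multidimensional Birth-Death Processes and Their Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $d$-dimensional birth-death processes whose intensities
depend arbitrarily on time and state within prescribed intervals.
The intervals are uniformly bounded, their upper ends are bounded
away from zero, and all coordinates are uniformly stable. Let $H$ be
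the Bhattacharyya distance between the two extreme product-form
distributions. We prove that the worst-case rate of convergence lies
between $e^{-C(1+H)}$ and $C(1+H)e^{-H}$, with $C$ independent of
$d$. It equals $e^{-(1+o(1))H}$ when the widths of the intervals tend
to zero and $H\to\infty$. The same holds for the projection on any
coordinate with an interval of positive width. In particular, a rate
independent of the dimension exists if and only if the widths are
square summable.
\end{abstract}

\section{Introduction}

Parallel queues with coupled arrival and service rates are described
by multidimensional birth-death processes (BDP). Stability
conditions for such systems can be found in \cite{bjl,js}. Much less
is known about their rate of convergence, especially when the
intensities depend on time. In dimension one, sharp bounds are given
by the logarithmic norm method \cite{gz,z95}.

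Zeifman, Satin, Kiseleva and Korolev \cite{zskk} proposed to
estimate the rate for one coordinate of a multidimensional BDP using
only bounds $[l_j,L_j]$ and $[m_j,M_j]$ on its birth and death
intensities. They observed that the law of the coordinate solves a
one-dimensional system with averaged intensities, and obtained the
decay rate $\alpha_*=l_j+m_j-2\sqrt{L_jM_j}$ for the associated
homogeneous system. The averaged intensities depend on the initial
condition. Two laws of the coordinate therefore solve different
systems, and this estimate does not tell how fast they approach each
other.

Here we answer that question for systems in which all coordinates
are stable. In the worst case one coordinate is about as slow as the
whole process, and both rates are governed by the sum of the
\emph{squared} widths of all the intervals.

\smallskip

Let $X(t)=(X_1(t),\dots,X_d(t))$ be a Markov chain on $\Z_+^d$ that
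jumps from $x$ to $x+e_j$ with intensity $\lambda_{j,x}(t)$ and, if
$x_j>0$, to $x-e_j$ with intensity $\mu_{j,x}(t)$. We call the
process, and its forward Kolmogorov system $dp/dt=A(t)p$,
\emph{admissible} if the intensities are measurable in $t$ and
\begin{equation}\label{box}
0\le l_j\le\lambda_{j,x}(t)\le L_j,\qquad m_j\le\mu_{j,x}(t)\le M_j .
\end{equation}
No locality, monotonicity or reversibility is required. Throughout
the paper we assume that, for some $\kappa\in(0,1)$ and all $j$,
\begin{equation}\label{kappa}
\kappa\le L_j\le m_j-\kappa,\qquad M_j\le1/\kappa .
\end{equation}
\emph{The letters $c,C,C_1,C_2$ denote positive constants depending
only on $\kappa$}; the first two may change from line to line. We
write $\|\cdot\|$ for the $l_1$-norm, $U(t,s)$ for the Cauchy
operator of the system, and $\nu(f)$ for the integral of $f$ with
respect to $\nu$.

Let $\gamma$ be the supremum of all $\alpha\ge0$ such that
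$\|p^*(t)-p^{**}(t)\|=O(e^{-\alpha t})$ for every admissible process
and every two deterministic initial states. Define $\gamma_j$ in the
same way for the laws of $X_j(t)$. Clearly $\gamma\le\gamma_j$.

The relative widths of the intervals are
$$
a_j=\frac{L_j-l_j}{L_j+l_j},\qquad b_j=\frac{M_j-m_j}{M_j+m_j},\qquad
\eps_j=a_j+b_j\le2 .
$$
Let $\bl_j=(l_j+L_j)/2$ and $\bmu_j=(m_j+M_j)/2$. Denote by $\pi$,
$\pi^+$, $\pi^-$ the products of the geometric distributions on
$\Z_+$ with ratios $\rho_j=\bl_j/\bmu_j$, $\rho_j^+=L_j/m_j$,
$\rho_j^-=l_j/M_j$, respectively. The Bhattacharyya distance between
the last two is
$$
H=-\log\sum_x\sqrt{\pi^+(x)\pi^-(x)}=\sum_jH_j,\qquad
H_j=\frac12\log\Bigg(1+
\frac{\big(\sqrt{\rho_j^+}-\sqrt{\rho_j^-}\big)^2}{(1-\rho_j^+)(1-\rho_j^-)}\Bigg).
$$
Since $\rho_j^+-\rho_j^-=2\rho_j\eps_j/(1-b_j^2)$ and
$\kappa^2/2\le\rho_j\le\rho_j^+\le1-\kappa^2$, we have
\begin{equation}\label{Hj}
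c\eps_j^2\le H_j\le C\eps_j^2,\qquad
\Big|H_j-\frac{\rho_j\eps_j^2}{2(1-\rho_j)^2}\Big|\le C\eps_j^3 .
\end{equation}

Our main result is that under (\ref{kappa}), for every $d$ and every
$j$ with $\eps_j>0$,
\begin{equation}\label{main}
H-\log(1+H)-C\ \le\ \log\frac1{\gamma_j}\ \le\ \log\frac1\gamma\ \le\
\big(1+C\max_i\eps_i\big)H+C\sqrt{1+H}.
\end{equation}
For example, fix $0<\lambda<\mu$, put $\rho=\lambda/\mu$, and let all
intensities lie within $\lambda(1\pm\eps)$ and $\mu(1\pm\eps)$ for a
small $\eps>0$. Then $\gamma_1$ stays away from zero exactly when
$\eps=O(d^{-1/2})$, and
$$
\log\frac1{\gamma_1}\sim\frac{2\rho}{(1-\rho)^2}\,\eps^2d
\qquad\text{as }\eps\to0,\ \eps^2d\to\infty .
$$

General perturbation bounds, see \cite{mit} and
\cite[Lemma 3.1]{mrsct}, need the norm of the perturbation of $A$ to
be small. In our class this means that $\sum_j\eps_j$ is small, so
in the example $\eps=O(1/d)$. Waiting until independent dominating
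queues are all empty gives a rate exponentially small in $d$,
whatever the widths. Sums of squares appear in the work of Lin,
Smith and Zhao \cite{lsz}, who bound the change in the
\emph{stationary law} of a perturbed Gibbs sampler. For reversible
diffusions, related questions are treated by perturbation of
functional inequalities, see \cite{cg}. Here a stationary law need
not exist, and the $M/M/1$ queue satisfies no logarithmic Sobolev
inequality.

In Section 2 we show that, for narrow intervals, any two admissible
evolutions acquire a common part of mass about $e^{-H}$. The main
step is an entropy estimate along an interpolation in which the
unperturbed process runs at half speed. In Section 3 we derive the
rate, and construct a slow process that gives the opposite bound.

Several tools are borrowed. The averaging of intensities comes from
\cite{zskk}. Hierarchies of inequalities for marginals are used in
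propagation of chaos \cite{hr,lacker}. Semigroup interpolation is
classical \cite{bgl}, as is the intertwining of a BDP with a killed
process \cite{cj,z95}. The final combination of two norms follows
Hairer and Mattingly \cite{hm}.

\section{Bounds for the forward Kolmogorov system with narrow intervals}

Let $p(t)\ge0$ solve an admissible system, and let $p_S(t)$ be its
marginal on a set $S$ of coordinates. Summing the equations over the
other coordinates, as in \cite{zskk}, shows that \emph{$p_S$ solves
an admissible system on $\Z_+^S$}. Its birth intensities are
\begin{equation}\label{proj}
\tilde\lambda_{j,y}(t)=\frac{\sum_{x:\,x_S=y}\lambda_{j,x}(t)p(t,x)}{\sum_{x:\,x_S=y}p(t,x)},
\qquad j\in S,
\end{equation}
and its death intensities are defined similarly. Where the
denominator vanishes we take $\bl_j$ and $\bmu_j$. This holds for
intervals of any width. In the rest of this section we assume that
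\begin{equation}\label{narrow}
\eps_j\le\delta\ \text{ for all }j,\qquad 0<\delta\le\delta_0=\kappa^2/4 .
\end{equation}

Put $f^{+j}(x)=f(x+e_j)$, $\nabla_jf=f^{+j}-f$ and
$\partial_jf(x)=f(x-e_j)-f(x)$, where $f(x-e_j)=0$ if $x_j=0$. Then
$\sum_x f\,\partial_j\phi=\sum_x\phi\,\nabla_jf$. With $k=p/\pi$,
the forward system reads
\begin{equation}\label{flux}
\frac{dp}{dt}=\sum_j\partial_j(J_jp+\Delta_j),\qquad
J_jp=\bl_jp-\bmu_jp^{+j}=-\bl_j\pi\nabla_jk,
\end{equation}
where, by (\ref{box}),
\begin{equation}\label{Delta}
|\Delta_j|\le a_j\bl_jp+b_j\bmu_jp^{+j}=\bl_j\pi\,(a_jk+b_jk^{+j}).
\end{equation}
The operator $\bar A=\sum_j\partial_jJ_j$ describes independent
$M/M/1$ queues with stationary law $\pi=\prod_j\pi_j$. The spectral
gap of the $j$th queue is $(\sqrt{\bmu_j}-\sqrt{\bl_j})^2$, see
\cite{chen}. By (\ref{kappa}) it is at least $g=\kappa^3/4$. Thus
the Poincar\'e inequality
\begin{equation}\label{poinc}
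g\Var_\pi f\le\sum_j\bl_j\,\pi\big((\nabla_jf)^2\big)
\end{equation}
holds for each factor, and hence for the product.

Let $N(p)=\sum_xp(x)^2/\pi(x)$, and define $N(p_S)$ in the same way
using $\pi_S$. For fixed $d$ the operators $A(t)$ are uniformly
bounded in the Hilbert norm $N^{1/2}$. So a solution with
$N(p(0))<\infty$ is locally Lipschitz in this norm. Also
$p(t)\ge e^{-2dt/\kappa}p(0)$. These two facts justify the
differentiations below, which hold for almost all times.

\medskip

{\bf 1.} Let $p(0)\ge0$ and $N(p(0))<\infty$. Put
$N_S(t)=N(p_S(t))$. Applying (\ref{flux}) and (\ref{Delta}) to
$p_S$, with $k=p_S/\pi_S$, gives
$$
\frac{dN_S}{dt}=2\sum_{j\in S}\sum_x(J_jp_S+\Delta_j)\nabla_jk
\le\sum_{j\in S}\bl_j\,\pi_S\Big((a_jk+b_jk^{+j})^2-(\nabla_jk)^2\Big).
$$
We have $(a_jk+b_jk^{+j})^2\le\eps_j(a_jk^2+b_j(k^{+j})^2)$, so the
first term contributes at most $\eps_j^2N_S/\kappa$. By the
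Poincar\'e inequality in the variable $x_j$, the second contributes
at most $-g(N_S-N_{S\setminus j})$. Therefore
\begin{equation}\label{hier}
\frac{dN_S}{dt}\le\sum_{j\in S}\big(gN_{S\setminus j}-g_jN_S\big),
\qquad g_j=g-\eps_j^2/\kappa\ge g/2 .
\end{equation}
Put
$$
Z_S=\prod_{j\in S}\frac g{g_j}\le\min\big(2^{|S|},e^{CH}\big).
$$
The orthogonal (Hoeffding) decomposition of $p(0)/\pi$ in $L^2(\pi)$
gives $N_S(0)=\sum_{I\subset S}\chi_I$, with $\chi_I\ge0$ and
$\chi_\emptyset=\|p(0)\|^2$. If $p(0)$ is the unit mass at $x$, then
$\chi_I=\prod_{j\in I}(1/\pi_j(x_j)-1)$. Since
$gZ_{S\setminus j}=g_jZ_S$, the functions
$$
Z_S\sum_{I\subset S}\chi_I\prod_{j\in I}e^{-g_jt}
$$
satisfy (\ref{hier}) with equality. They dominate $N_S$ at $t=0$,
and hence at all times, by induction on $|S|$. This proves the
following lemma.

\begin{lemma}\label{l1}
Under (\ref{narrow}), every nonnegative solution of an admissible
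system satisfies, for all $S$ and $t\ge0$,
\begin{equation}\label{NS}
N(p_S(t))\le Z_S\big(\|p(0)\|^2+e^{-gt/2}N(p(0))\big).
\end{equation}
If $p(0)$ is the unit mass at $x$, then
\begin{equation}\label{Npoint}
N(p(t))\le e^{CH}\prod_j\big(1+e^{-gt/2}/\pi_j(x_j)\big).
\end{equation}
\end{lemma}

{\bf 2.} Let $D(Q\|P)=Q(\log dQ/dP)$ be the relative entropy. We
shall use the standard inequality
\begin{equation}\label{ent}
Q(f)\le D(Q\|P)+\log P(e^f).
\end{equation}
Let $T>0$ and $\eta=(1+T)^{-3}$. Let $p(t)$, $0\le t\le T$, be a
probability solution of an admissible system such that, for all $S$
and $t$,
\begin{equation}\label{hyp}
\inf_x\frac{p(0,x)}{\pi(x)}>0,\qquad N(p_S(t))\le(1+\eta)Z_S,\qquad
D\big(\pi\,\big\|\,e^{T\bar A/2}p(0)\big)\le\eta .
\end{equation}
We estimate $D(\pi\|p(T))$. For $0\le s\le T/2$ put
$$
r_s=e^{s\bar A}p(T-2s),\qquad h=r_s/\pi,\qquad D_s=D(\pi\|r_s).
$$
Then $D_{T/2}\le\eta$, and $D_0$ is the quantity of interest.

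\smallskip

\emph{Differentiation.} We have $\bar A\partial_j=\partial_jB_j$,
where $B_j=J_j\partial_j+\sum_{i\ne j}\partial_iJ_i$. In the $j$th
variable,
$$
J_j\partial_j\phi(n)=\bl_j\phi(n-1)+\bmu_j\phi(n+1)-(\bl_j+\bmu_j)\phi(n),
\qquad\phi(-1)=0 .
$$
This is the forward operator of a random walk killed at $-1$. By
(\ref{flux}),
$$
\frac{dr_s}{ds}=-\sum_j\partial_j(J_jr_s+2F_j),\qquad
F_j=e^{sB_j}\Delta_j(T-2s),
$$
and summation by parts gives
\begin{equation}\label{dD}
-\frac{dD_s}{ds}=\sum_j\sum_y
\frac{2F_j\nabla_jh-\bl_j\pi\,(\nabla_jh)^2}{h\,h^{+j}} .
\end{equation}

Fix $s$. Under a probability $P$, let $Y(0)$ have law $p(T-2s)$, and
let the queues $Y_j$ be driven by Poisson streams of arrivals and
potential services with rates $\bl_j,\bmu_j$. The streams are
independent of each other and of $Y(0)$, so $Y(s)$ has law $r_s$.
For $i=0,1$ let $E_{j,i}$ be the event that $Y_j(0)$, plus the
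number of arrivals, minus the number of potential services, stays at
least $i$ on $[0,s]$. Put
$$
u_{j,i}(y)=P\big(E_{j,i}\mid Y(s)=y\big).
$$
For $p=p(T-2s)$ we have $e^{sB_j}p=r_su_{j,0}$ and
$e^{sB_j}(p^{+j})=(r_su_{j,1})^{+j}$. Since $e^{sB_j}$ preserves
positivity, (\ref{Delta}) implies
$$
|F_j|\le\bl_j\pi\,z_j\max(h,h^{+j}),\qquad
z_j=a_ju_{j,0}+b_ju_{j,1}^{+j}\le\delta .
$$
For numbers $h,h'>0$ and $0\le z\le\delta$,
\begin{equation}\label{elem}
\frac{2z\max(h,h')|h'-h|-(h'-h)^2}{hh'}\le\frac{z^2}{1-2\delta}.
\end{equation}
Indeed, with $v=|h'-h|/\max(h,h')$ the left side equals
$(2zv-v^2)/(1-v)$, which is positive only if $v<2\delta$. Also
$z_j^2\le\eps_j\big(a_ju_{j,0}^2+b_j(u_{j,1}^{+j})^2\big)$. Hence
(\ref{dD}) yields
\begin{equation}\label{Gamma}
-\frac{dD_s}{ds}\le\frac{\Gamma(s)}{1-2\delta},\qquad
\Gamma(s)=\sum_{j,i}w_{j,i}\,\pi(u_{j,i}^2),
\end{equation}
where $w_{j,0}=\eps_ja_j\bl_j$ and $w_{j,1}=\eps_jb_j\bmu_j$. Note
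that $w_{j,0}+w_{j,1}\le\eps_j^2/\kappa$.

\smallskip

\emph{The main term.} Let $\bar P$, $\bar u_{j,i}$, $\bar\Gamma$ be
the same objects when $Y(0)$ has law $\pi$. Let $v_j(s,n)$ be the
probability that the $j$th killed walk, started at $n$, survives up
to time $s$. Its generator is symmetric in $L^2(\pi_j)$. It is
unitarily equivalent to the tridiagonal matrix with diagonal entries
$-\bl_j-\bmu_j$ and off-diagonal entries $(\bl_j\bmu_j)^{1/2}$, so
its spectrum lies in $(-\infty,-g]$. Consequently
$\bar u_{j,0}(y)=\bar u_{j,1}(y+e_j)=v_j(s,y_j)$, and
\begin{equation}\label{surv}
\pi_j\big(v_j(s,\cdot)^2\big)=\pi_j\big(v_j(2s,\cdot)\big)\le e^{-2gs}.
\end{equation}
Thus $\bar\Gamma(s)=\sum_j\eps_j^2\bl_j\pi_j(v_j(2s,\cdot))\le
CHe^{-2gs}$. The mean lifetime of the walk started at $n$ is
$(n+1)/(\bmu_j-\bl_j)$. By (\ref{Hj}),
\begin{equation}\label{mainterm}
\int_0^\infty\bar\Gamma(s)\,ds=\sum_j\frac{\rho_j\eps_j^2}{2(1-\rho_j)^2}\le(1+C\delta)H .
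\end{equation}

\emph{A rough bound.} Define $Q$ by $dQ/dP=1/h(Y(s))$. Under $Q$ the
vector $Y(s)$ has law $\pi$, and conditional probabilities given
$Y(s)$ are the same as under $P$. In particular, $D(Q\|P)=D_s$ and
$Q(E_{j,0})=\pi(u_{j,0})$. Since $u_{j,1}\le u_{j,0}\le1$,
$$
\Gamma(s)\le\kappa^{-1}\sum_j\eps_j^2\,Q(E_{j,0}).
$$
By the Cauchy--Schwarz inequality, (\ref{hyp}) and (\ref{surv}),
$$
P\Big(\bigcap_{j\in S}E_{j,0}\Big)\le N(p_S(T-2s))^{1/2}e^{-gs|S|}
\le(1+\eta)(2e^{-gs})^{|S|}.
$$
Put $\xi=g(1+s)/2$, $\xi_j=\xi\eps_j^2/\delta^2$ and
$f=\sum_j\xi_j{\bf 1}_{E_{j,0}}$. By convexity,
$e^{\xi_j}-1\le e^\xi\eps_j^2/\delta^2$. Expanding the product
$e^f=\prod_j\big(1+(e^{\xi_j}-1){\bf 1}_{E_{j,0}}\big)$ we get
$$
\log P(e^f)\le\eta+2e^{\xi-gs}\delta^{-2}\sum_j\eps_j^2 .
$$
Now (\ref{ent}) and $\delta^2\le g\kappa/4$ give
\begin{equation}\label{rough0}
\Gamma(s)\le\frac{D_s+\eta}{2(1+s)}+CHe^{-gs/2}.
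\end{equation}
As $1-2\delta\ge1/2$, it follows from (\ref{Gamma}) that
$$
-\frac d{ds}\big[(1+s)(D_s+\eta)\big]\le CH(1+s)e^{-gs/2}.
$$
Integrating over $[s,T/2]$ and returning to (\ref{rough0}), we find
\begin{equation}\label{rough}
D_s+\Gamma(s)+\bar\Gamma(s)\le C\big(He^{-gs/4}+(1+T)^{-2}\big).
\end{equation}

\emph{Comparison with the main term.} Let $k=p(T-2s)/\pi$. Then
$dP/d\bar P=k(Y(0))$. By (\ref{ent}), (\ref{hyp}) and (\ref{rough}),
$$
D(Q\|\bar P)=D_s+Q\big(\log k(Y(0))\big)\le2D_s+\log N(p(T-2s))\le C(1+H).
$$
The vector $Y(s)$ has law $\pi$ under both $Q$ and $\bar P$. For
fixed $i$, the events $E_{1,i},\dots,E_{d,i}$ are conditionally
independent under $\bar P$ given $Y(s)$. Relative entropy with
respect to a product measure is at least the sum of the relative
entropies of the marginals. Applying this conditionally on $Y(s)$,
and then Pinsker's inequality, we obtain
$$
2\sum_j\pi\big((u_{j,i}-\bar u_{j,i})^2\big)\le D(Q\|\bar P)\le C(1+H),\qquad i=0,1 .
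$$
Since $w_{j,i}\le\delta^2/\kappa$, the Cauchy--Schwarz inequality
gives
$$
\Gamma-\bar\Gamma=\sum_{j,i}w_{j,i}\,\pi\big((u_{j,i}-\bar u_{j,i})(u_{j,i}+\bar u_{j,i})\big)
\le C\delta\sqrt{1+H}\,\sqrt{\Gamma+\bar\Gamma}.
$$
By (\ref{rough}), the integral of the right side over $[0,T/2]$ is
at most $C\delta(1+H)$. Integrating (\ref{Gamma}) and using
(\ref{mainterm}), we arrive at the main estimate of this section.

\begin{lemma}\label{l2}
Under (\ref{narrow}) and (\ref{hyp}),
$D(\pi\|p(T))\le(1+C\delta)H+C$.
\end{lemma}

{\bf 3.} Let $p,p'$ be probability solutions of two admissible
systems, possibly different. Suppose that
\begin{equation}\label{warm}
N(p(0))\le R,\qquad N(p'(0))\le R,\qquad T\ge C_1(1+H+\log R).
\end{equation}
Here necessarily $R\ge1$. The constant $C_1$ will be taken large,
and the constants $C$ in this item do not depend on it. Put
$\zeta=e^{-gT/2}$ and
$$
\tilde p(t)=(1-\zeta)p(t)+\zeta\,U(t,T)\pi,\qquad t\ge T .
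$$
Define $\tilde p'$ in the same way from the second system. By
(\ref{NS}) and convexity, $N(\tilde p_S(t))\le(1+2\zeta R)Z_S$.

For $T'\in[T,T+1]$ the function $h=e^{T'\bar A/2}\tilde p(T)/\pi$
satisfies $h\ge\zeta$. By (\ref{poinc}), also
$\pi((h-1)^2)\le\zeta^2N(\tilde p(T))$. Therefore
$$
-\pi(\log h)\le\pi\big((h-1)^2/h\big)\le\zeta(1+2\zeta R)e^{CH}.
$$
For large $C_1$, both this bound and $2\zeta R$ are at most
$(2+T)^{-3}$. So Lemma~\ref{l2} applies on $[T,T+T']$, and
\begin{equation}\label{Dwin}
D(\pi\|\tilde p(t))\le(1+C\delta)H+C,\qquad 2T\le t\le2T+1 .
\end{equation}

Let $k=\tilde p(t)/\pi$ and $k'=\tilde p'(t)/\pi$. We use
(\ref{flux}), (\ref{Delta}), inequality (\ref{elem}) with
$z=\eps_j$, the elementary bound
$(\nabla_jk)^2/(kk^{+j})\ge(\nabla_j\log k)^2$, and (\ref{poinc}).
They give
$$
2\frac d{dt}D(\pi\|\tilde p(t))
=\sum_j\sum_x\frac{2\Delta_j\nabla_jk-2\bl_j\pi\,(\nabla_jk)^2}{k\,k^{+j}}
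\le CH-g\Var_\pi(\log k).
$$
Integrate this inequality and its analogue for $\tilde p'$ over
$[2T,2T+1]$. By (\ref{Dwin}), at some time $t$ in this interval
$$
\Var_\pi(\log k)+\Var_\pi(\log k')\le C(1+H).
$$
At that time Jensen's inequality and (\ref{Dwin}) yield
\begin{align*}
\log\|\tilde p\wedge\tilde p'\|&\ge\pi(\log k\wedge\log k')\\
&\ge\pi(\log k)\wedge\pi(\log k')-\sqrt{\Var_\pi(\log k)}-\sqrt{\Var_\pi(\log k')}\\
&\ge-(1+C\delta)H-C\sqrt{1+H}.
\end{align*}
Finally, $\|p\wedge p'\|\ge\|\tilde p\wedge\tilde p'\|-2\zeta$, and
for large $C_1$ the last term costs at most a factor $2$. We have
proved the next statement.

\begin{lemma}\label{l3}
There is $C_1$ such that, under (\ref{narrow}) and (\ref{warm}), for
some $t\in[2T,2T+1]$
$$
\|p(t)\wedge p'(t)\|\ge\exp\big\{-(1+C\delta)H-C\sqrt{1+H}\big\}.
$$
\end{lemma}

\section{Bounds on the rate of convergence for the process and its projections}

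We now drop (\ref{narrow}) and assume only (\ref{kappa}).

\medskip

{\bf 1.} Consider any admissible process, and let
$0<\delta\le\delta_0$. Put $G=\{j:\eps_j\le\delta\}$. Let $G'$ be the
complement of $G$, and put $n_\delta=|G'|$ and $K=1+H+n_\delta$. By
(\ref{proj}), Section 2 applies to the marginals on $G$. Its lemmas
remain true with $H$ in place of the smaller sum
$\sum_{j\in G}H_j$, and they are trivial if $G$ is empty.

\smallskip

\emph{An auxiliary norm.} Let $\beta=1+\kappa^2/2$ and
$V(x)=\sum_{j\in G'}\beta^{x_j}$. Let $\cL_t$ be the generator of
the process, acting on functions. Since
$\beta L_j-m_j\le-\kappa/2$,
\begin{equation}\label{drift}
\cL_t\beta^{x_j}\le-c\beta^{x_j}\ \text{ for }x_j>0,\qquad
\cL_tV\le-cV+Cn_\delta .
\end{equation}
For a signed vector $\sigma$ put
$$
W(\sigma)=N(|\sigma|_G)^{1/2}+|\sigma|(V).
$$
This norm is monotone in $|\sigma|$, and $|U\sigma|\le U|\sigma|$.
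Hence (\ref{NS}) and (\ref{drift}) give
\begin{equation}\label{LY}
W\big(U(s+t,s)\sigma\big)\le K_0\big(\|\sigma\|+e^{-ct}W(\sigma)\big),
\qquad K_0=e^{CK}.
\end{equation}
Suppose that $p(0)$ is a probability vector supported in
$\{0,\dots,n\}^d$. Then (\ref{Npoint}), (\ref{drift}) and convexity
show, after enlarging the constant in $K_0$, that
\begin{equation}\label{burn}
W(p(t_0))\le K_0,\qquad t_0=C(1+n+\log d).
\end{equation}
Fix this $K_0$. Put $T=C_2K$ and $\tau=2T+1$, with $C_2$ large.

\smallskip

\emph{Emptying the coordinates in $G'$.} Let $p(0)$ be a probability
vector with $W(p(0))\le16K_0$. For $0\le t\le\tau$, start
independent $M/M/1$ queues with rates $L_j,m_j$, $j\in G'$, from
$x_{G'}$ at time $t$. Let $\phi_t(x_{G'})$ be the probability that
they are all empty throughout $[\max(t,2T),\tau]$. We claim that
\begin{equation}\label{sub}
\frac{\partial\phi_t}{\partial t}+\cL_t\phi_t\ge0 .
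\end{equation}
For $t<2T$, the function $\phi_t$ solves the backward equation of
these queues and is nonincreasing in each coordinate, so (\ref{sub})
follows from (\ref{box}). For $t\ge2T$ it follows from the formula
$$
\phi_t={\bf 1}\{x_{G'}=0\}\exp\Big\{-(\tau-t)\sum_{j\in G'}L_j\Big\}.
$$

Put $q(t,y)=\sum_{x:\,x_G=y}p(t,x)\phi_t(x_{G'})$. Each jump changes
only one coordinate. Hence (\ref{sub}) gives
$dq/dt\ge\tilde A(t)q$, where $\tilde A(t)$ is the admissible
operator on $\Z_+^G$ defined by (\ref{proj}) with weights $p\phi$ in
place of $p$. Its Cauchy operator $\tilde U$ preserves positivity,
so
\begin{equation}\label{minor}
p\big(t,(y,0_{G'})\big)\ge q(t,y)\ge\big(\tilde U(t,0)q(0)\big)(y),
\qquad 2T\le t\le\tau .
\end{equation}

By (\ref{drift}), the $j$th of the independent queues fails to visit
zero during $[0,2T]$ with probability at most $\beta^{x_j}e^{-cT}$.
Started from zero, it is stochastically smaller than the stationary
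queue, so it is empty at any given time with probability at least
$1-\rho_j^+\ge\kappa^2$. Therefore
$\phi_0\ge e^{-Cn_\delta}(1-e^{-cT}V)$. Also $q(0)\le p_G(0)$. For
large $C_2$ we obtain
$$
\|q(0)\|\ge\tfrac12e^{-Cn_\delta},\qquad N\big(q(0)/\|q(0)\|\big)\le e^{CK},
$$
with $C$ independent of $C_2$.

Do the same for a second probability vector $p'(0)$ with
$W(p'(0))\le16K_0$. For large $C_2$, Lemma~\ref{l3} applies to the
normalized right sides of (\ref{minor}). Thus at some time
$t\le\tau$
$$
\|p(t)\wedge p'(t)\|\ge\omega,\qquad
\omega=\tfrac12\exp\big\{-(1+C\delta)H-Cn_\delta-C\sqrt{1+H}\big\}.
$$
The distance between two solutions does not increase, so
$\|p(\tau)-p'(\tau)\|\le2(1-\omega)$.

\smallskip

\emph{Contraction.} Let $U=U(s+\tau,s)$ with any $s\ge0$. Let
$\sigma\ne0$ have zero sum and $W(\sigma)<\infty$. For large $C_2$,
(\ref{LY}) gives $W(U\sigma)\le K_0\|\sigma\|+W(\sigma)/2$. Put
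$$
\|\sigma\|_*=\|\sigma\|+\frac{\omega}{2K_0}W(\sigma).
$$
If $W(\sigma)\le8K_0\|\sigma\|$, apply the preceding estimate, with
time shifted by $s$, to the normalized positive and negative parts
of $\sigma$. It gives $\|U\sigma\|\le(1-\omega)\|\sigma\|$, whence
$$
\|U\sigma\|_*\le\Big(1-\frac\omega2\Big)\|\sigma\|+\frac12\cdot\frac\omega{2K_0}W(\sigma).
$$
If $W(\sigma)>8K_0\|\sigma\|$, then
$$
\|U\sigma\|_*\le\Big(1+\frac\omega2\Big)\|\sigma\|+\frac12\cdot\frac\omega{2K_0}W(\sigma)
\le\Big(1-\frac\omega2\Big)\|\sigma\|+\frac34\cdot\frac\omega{2K_0}W(\sigma).
$$
Since $\omega\le1/2$, in both cases
$\|U\sigma\|_*\le(1-\omega/2)\|\sigma\|_*$.

For two initial laws supported in $\{0,\dots,n\}^d$, (\ref{burn})
gives $\|p^*(t_0)-p^{**}(t_0)\|_*\le3$. Iterating the contraction, we
get
$$
\|p^*(t)-p^{**}(t)\|\le4\exp\Big\{-\frac{\omega}{2\tau}(t-t_0)\Big\},
$$
which is trivial for $t<t_0$. Here
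$\log(2\tau)\le n_\delta+C\sqrt{1+H}$. The restriction
$\delta\le\delta_0$ can be removed: for $\delta>\delta_0$ use the
bound for $\delta_0$, and note that $n_{\delta_0}\le C\delta H$ by
(\ref{Hj}). We obtain the following theorem.

\begin{theorem}\label{t1}
Assume (\ref{kappa}). For $\delta>0$ let $n_\delta$ be the number of
indices with $\eps_j>\delta$, and put
$$
\alpha=\exp\big\{-(1+C\delta)H-Cn_\delta-C\sqrt{1+H}\big\},
$$
where $C=C(\kappa)$ is sufficiently large. Then for every admissible
process, any two initial laws supported in $\{0,\dots,n\}^d$, and
all $t\ge0$,
$$
\|p^*(t)-p^{**}(t)\|\le4e^{-\alpha(t-t_0)},\qquad t_0=C(1+n+\log d).
$$
The same bound holds for the laws of every projection $X_j(t)$.
\end{theorem}

{\bf 2.} We now construct a slow process. Put
$\nu=(\pi^++\pi^-)/2$ and $\theta=\pi^+/(\pi^++\pi^-)$, and let
\begin{equation}\label{slow}
\lambda_{j,x}=\theta(x)L_j+(1-\theta(x))l_j,\qquad
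\mu_{j,x}=\theta(x)m_j+(1-\theta(x))M_j .
\end{equation}
This process is admissible and homogeneous. It is reversible with
respect to $\nu$, because
$$
\nu(x)\lambda_{j,x}=\tfrac12\big(L_j\pi^+(x)+l_j\pi^-(x)\big)=\nu(x+e_j)\mu_{j,x+e_j}.
$$
Its generator $\cL$ is bounded and self-adjoint in $L^2(\nu)$, with
Dirichlet form
$\mathcal E(f)=\sum_i\sum_x\nu(x)\lambda_{i,x}(\nabla_if(x))^2$. We
have
$$
\nabla_i\theta=\frac{(\rho_i^+-\rho_i^-)\,\pi^+\pi^-}{(\pi^++\pi^-)(\rho_i^+\pi^++\rho_i^-\pi^-)},
\qquad
\nu\lambda_{i,\cdot}\le\frac{M_i}2\big(\rho_i^+\pi^++\rho_i^-\pi^-\big).
$$
Consequently
\begin{equation}\label{dir}
\mathcal E(\theta)\le\sum_i\frac{M_i(\rho_i^+-\rho_i^-)^2}{2\rho_i^+}
\sum_x\frac{\pi^+(\pi^-)^2}{(\pi^++\pi^-)^2}\le CHe^{-H},
\end{equation}
since the terms of the inner sum are at most $\sqrt{\pi^+\pi^-}$.

It remains to show that one coordinate detects this slow mode. Let
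$\eps_j>0$ and $\alpha>0$. Suppose that the laws of $X_j(t)$ from
any two initial states differ by $O(e^{-\alpha t})$. For a bounded
function $f$ of $x_j$ and any states $x,y$, the spectral theorem
gives
$$
e^{t\cL}f(x)-e^{t\cL}f(y)=\int_{[0,\infty)}e^{-tu}\,\varsigma(du).
$$
Here $\varsigma(I)=E_If(x)-E_If(y)$ is a finite signed measure, and
$E_I$ are the spectral projections of $-\cL$. The left side is
$O(e^{-\alpha t})$. Taking its Laplace transform, we see that
$\int(u-z)^{-1}\varsigma(du)$ extends analytically to
$\operatorname{Re}z<\alpha$. By the Stieltjes inversion formula,
$\varsigma$ vanishes on $[0,\alpha)$. So $E_{[0,\alpha)}f$ is
constant.

Let $\mathcal F$ be the sum of the constants and the range of
$E_{[\alpha,\infty)}$. This subspace is closed and invariant under
$\cL$, and by approximation it contains all square integrable
functions of $x_j$. In particular,
$\alpha\Var_\nu(x_j)\le\mathcal E(x_j)\le L_j$. Since
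$\Var_\nu(x_j)\ge\rho_j^+/2\ge\kappa^2/2$, we get
\begin{equation}\label{triv}
\alpha\le2\kappa^{-3}.
\end{equation}
The subspace $\mathcal F$ also contains
$$
\cL x_j-l_j+M_j{\bf 1}\{x_j>0\}=\theta(x)\big(L_j-l_j+(M_j-m_j){\bf 1}\{x_j>0\}\big).
$$
Dividing by $L_j-l_j+M_j-m_j>0$, we obtain $\psi\in\mathcal F$ with
$\theta\,{\bf 1}\{x_j>0\}\le\psi\le\theta$. Now
$$
\pi^-(\theta)=\pi^+(1-\theta)=\sum_x\frac{\pi^+\pi^-}{\pi^++\pi^-}\le\tfrac12e^{-H},
$$
and therefore
$$
\Cov_\nu(\psi,\theta)=\tfrac14\big(\pi^+(\psi)-\pi^-(\psi)\big)\ge\tfrac14\big(\rho_j^+-e^{-H}\big).
$$
On the other hand, $\psi\in\mathcal F$ and $0\le\psi\le1$ imply
$$
\Cov_\nu(\psi,\theta)^2\le\nu\big((E_{[\alpha,\infty)}\theta)^2\big)\le\mathcal E(\theta)/\alpha .
$$
If $e^{-H}\le\kappa^2/2$, these bounds and (\ref{dir}) give
$\alpha\le CHe^{-H}$. Otherwise (\ref{triv}) gives
$\alpha\le Ce^{-H}$. This proves the opposite estimate.

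\begin{theorem}\label{t2}
Assume (\ref{kappa}), and let $\eps_j>0$. If, for the homogeneous
reversible process (\ref{slow}), the laws of $X_j(t)$ from any two
initial states differ by $O(e^{-\alpha t})$, then
$\alpha\le C(1+H)e^{-H}$. Hence
$$
\gamma\le\gamma_j\le C(1+H)e^{-H}.
$$
\end{theorem}

Theorem~\ref{t2} and Theorem~\ref{t1} with $\delta=\max_i\eps_i$
give (\ref{main}). By (\ref{Hj}), $H$ is comparable to
$\sum_{i\le d}\eps_i^2$. Moreover, if $\eps_i\to0$ along an infinite
sequence of intervals, then $n_\delta$ stays bounded as $d\to\infty$
for every fixed $\delta$. So we have the following consequence.

\begin{corollary}
Let an infinite sequence of intervals satisfy (\ref{kappa}) with a
common $\kappa$, and fix $j$ with $\eps_j>0$. For $d\ge j$ let
$\gamma^{(d)}$, $\gamma_j^{(d)}$, $H^{(d)}$ correspond to the first
$d$ coordinates. Then
$$
\inf_d\gamma_j^{(d)}>0\iff\inf_d\gamma^{(d)}>0\iff\sum_{i=1}^\infty\eps_i^2<\infty .
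$$
If the series diverges and $\eps_i\to0$, then
$$
\log\frac1{\gamma_j^{(d)}}\sim\log\frac1{\gamma^{(d)}}\sim H^{(d)}
\sim\sum_{i=1}^d\frac{\rho_i\eps_i^2}{2(1-\rho_i)^2},\qquad d\to\infty .
$$
\end{corollary}

\begin{remark}
If $\eps_j>0$, no positive rate for the laws of $X_j(t)$, valid in
all dimensions, can depend on $l_j,L_j,m_j,M_j$ alone. In
particular, the bound in \cite[Theorem 2]{zskk} does not carry over
from the auxiliary system to the difference of two such laws. For
$l_i=L_i=1$, $m_i=8$, $M_i=9$ we have $\alpha_*=3$, whereas by
Theorem~\ref{t2} the rate $\gamma_1$ is exponentially small in $d$.
\end{remark}

\begin{remark}
When the widths tend to zero and $H\to\infty$, the process
(\ref{slow}) attains the worst exponent to leading order. In this
regime, time dependence and irreversibility cannot slow the
convergence further on the logarithmic scale. For intervals of fixed
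width, (\ref{main}) determines the leading order of
$\log(1/\gamma_j)$ only up to the factor $1+C\max_i\eps_i$, and we
do not know the exact constant.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bgl} D.~Bakry, I.~Gentil, M.~Ledoux, \emph{Analysis and
Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{bjl} S.~Borst, M.~Jonckheere, L.~Leskel\"a, Stability of
parallel queueing systems with coupled service rates, \emph{Discrete
Event Dyn. Syst.} 18 (2008), 447--472.

\bibitem{cg} P.~Cattiaux, A.~Guillin, Functional inequalities for
perturbed measures with applications to log-concave measures and to
some Bayesian problems, arXiv:2101.11257.

\bibitem{cj} D.~Chafa\"\i, A.~Joulin, Intertwining and commutation
relations for birth-death processes, \emph{Bernoulli} 19 (2013),
1855--1879.

\bibitem{chen} M.-F.~Chen, \emph{Eigenvalues, Inequalities, and
Ergodic Theory}, Springer, 2005.

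\bibitem{gz} B.~L.~Granovsky, A.~I.~Zeifman, Nonstationary queues:
estimation of the rate of convergence, \emph{Queueing Syst.} 46
(2004), 363--388.

\bibitem{hm} M.~Hairer, J.~C.~Mattingly, Yet another look at Harris'
ergodic theorem for Markov chains, in \emph{Seminar on Stochastic
Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011,
109--117.

\bibitem{hr} E.~Hess-Childs, K.~Rowan, Higher-order propagation of
chaos in $L^2$ for interacting diffusions, arXiv:2310.09654.

\bibitem{js} M.~Jonckheere, S.~Shneer, Stability of multi-dimensional
birth-and-death processes with state-dependent 0-homogeneous jumps,
\emph{Adv. Appl. Probab.} 46 (2014), 59--75.

\bibitem{lacker} D.~Lacker, Hierarchies, entropy, and quantitative
propagation of chaos for mean field diffusions, arXiv:2105.02983.

\bibitem{lsz} N.~Lin, A.~Smith, Y.~Q.~Zhao, Second-order perturbation
bounds for Gibbs samplers under strong spatial mixing,
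arXiv:2609.13495.

\bibitem{mit} A.~Yu.~Mitrophanov, Stability and exponential
convergence of continuous-time Markov chains, \emph{J. Appl. Probab.}
40 (2003), 970--979.

\bibitem{mrsct} J.~A.~Monta\~n\`a-L\'opez, B.~Roos, S.~Stengele,
\'A.~Capel, R.~Trivedi, Is rapid mixing stable?, arXiv:2609.36016.

\bibitem{z95} A.~I.~Zeifman, Upper and lower bounds on the rate of
convergence for nonhomogeneous birth and death processes,
\emph{Stochastic Process. Appl.} 59 (1995), 157--173.

\bibitem{zskk} A.~I.~Zeifman, Y.~A.~Satin, K.~M.~Kiseleva,
V.~Yu.~Korolev, On the rate of convergence for a characteristic of
multidimensional birth-death process, arXiv:1810.05816.

\end{thebibliography}

\end{document}
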